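\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sdp}{\mathrm{SDP}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{The gain from Musin's extension of the semidefinite programming bound for spherical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we compare the three--point semidefinite programming bound for codes in ${\mathbb S}^{n-1}$ of angle $\theta<\pi/2$ with Musin's extension, which adds an optimization over local codes. If the local codes have fewer than $2n-2$ points, the extension gains at most a factor of 4. This threshold is asymptotically sharp. For $\cos\theta=n^{-1/2}+n^{-3/4}$ and $n\to\infty$, the three--point bound of unrestricted degree has order $n^{9/4}$, while the extension with local codes of at most $(2+\varepsilon)n$ points gives order $n^{13/6}$. At this angle, local codes of up to $n^{4/3}/16$ points cannot give a smaller order.
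\end{abstract}

\section{Introduction}

Let $n\ge3$, $0<\theta<\pi/2$ and $s:=\cos\theta$. An $(N,n,\theta)$ {\em spherical code} is a set of $N$ points of ${\mathbb S}^{n-1}$ whose pairwise inner products do not exceed $s$. The largest possible $N$ is $A(n,\theta)$. We normalize the Gegenbauer polynomials $G_k=G_k^{(n)}$ by $G_k(1)=1$, and call a polynomial $f=\sum f_kG_k$ {\em positive definite} if all $f_k\ge0$. Monomials are positive definite, and so are products of positive definite polynomials. For such an $f$ with $f_0>0$ and $f\le0$ on $[-1,s]$, the linear programming (LP) bound \cite{DGS} is $A(n,\theta)\le f(1)/f_0$.

\medskip

Musin's idea is to drop the sign condition on a set $T\subset[-1,1)$, which we always take to be Borel. Fix $e\in{\mathbb S}^{n-1}$. A {\em local code} is a code $Y$ of angle $\theta$ with $e\cdot y\in T$ for all $y\in Y$. Let $A(n,\theta,T)$ be the largest size of a local code. For $g:T\to{\mathbb R}$ put
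$$
\hat h(g):=\sup_Y\sum_{y\in Y}g(e\cdot y).
$$
We include the empty code, since a point may have no neighbors with inner product in $T$. If $f$ is positive definite, $f_0>0$ and $f\le0$ on $[-1,s]\setminus T$, then
\begin{equation}\label{two}
A(n,\theta)\le\frac{f(1)+\hat h(f)}{f_0}.
\end{equation}
This is the inequality behind Musin's solution of the kissing problem in dimension four \cite{mus08}.

\medskip

The semidefinite programming (SDP) bound of Bachoc and Vallentin \cite{BV08,BV09} uses the polynomials
$$
Q_k(u,v,t):=\bigl((1-u^2)(1-v^2)\bigr)^{k/2}G_k^{(n-1)}(t^*),\qquad
t^*:=\frac{t-uv}{\sqrt{(1-u^2)(1-v^2)}}.
$$
Let $\mathcal P$ be the convex cone generated by the symmetrizations of $p(u)p(v)Q_k(u,v,t)$, where $k\ge0$ and $p$ is a real polynomial. The class $\mathrm{BV}(n,f_0)$ of \cite{mus19} is $f_0+\mathcal P$. Put
$$
D:=\{(u,v,t)\in[-1,s]^3:\ 1+2uvt-u^2-v^2-t^2\ge0\},
$$
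and let $g_T$ be $g$ extended by zero outside $T$. Suppose that $f_0>0$, $F\in f_0+\mathcal P$, and
\begin{equation}\label{adm}
\begin{aligned}
F(u,u,1)&\le B+2g_T(u)&&\mbox{on }[-1,s],\\
F(u,v,t)&\le B'+g_T(u)+g_T(v)+g_T(t)&&\mbox{on }D.
\end{aligned}
\end{equation}
Summing $F$ over the triples of an $(N,n,\theta)$ code gives
\begin{equation}\label{ext}
f_0N^2\le F(1,1,1)+3(N-1)B+(N-1)(N-2)B'+3N\hat h(g).
\end{equation}
For $B'=0$ this is Musin's extension \cite[Theorem 1]{mus19}. For $T=\emptyset$ it is the three--point bound, in the form with a free constant $B'$ \cite[Theorem 6.1]{mus14}. We allow $B'$ in both bounds.

\begin{defn}
Let $M(n,\theta,T)$ be the largest integer $M$ such that \eqref{ext} holds for $N=3,\ldots,M$ and all $f_0,F,g,B,B'$ as above. Put $\sdp(n,\theta):=M(n,\theta,\emptyset)$. The {\em gain} of $T$ is the ratio $\sdp(n,\theta)/M(n,\theta,T)$.
\end{defn}

There is no restriction on the degree of $F$, and
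$$
A(n,\theta)\le M(n,\theta,T)\le\sdp(n,\theta).
$$
The choice $F=f(u)+f(v)+f(t)$, $g=f$, $B=f(1)$, $B'=0$ shows that the right side of \eqref{two} also bounds $M(n,\theta,T)$.

\medskip

For $T=[-1,s]$ the local problem is as hard as the original one. So the question is how large the gain can be when $\mu:=A(n,\theta,T)$ is small. We prove the following.
\begin{itemize}
\item The gain is at most 2 if $\mu<n$, at most 4 if $\mu<2n-2$, and $O(n^{1/3})$ if $\mu\le n^{4/3}/16$ (Theorem \ref{thm1}).
\item Let $s=n^{-1/2}+n^{-3/4}$ and $n\to\infty$. Then $\sdp(n,\theta)$ has order $n^{9/4}$, but for every $\varepsilon>0$ a cap with $\mu\le(2+\varepsilon)n$ gives order $n^{13/6}$ (Theorems \ref{thm2} and \ref{thm3}). In particular, the three--point bound exceeds $A(n,\theta)$ by a power of $n$.
\item At this angle the order $n^{13/6}$ cannot be lowered by any $T$ with $\mu\le n^{4/3}/16$, or by any $T\subset[-1,-s]$ (Theorem \ref{thm3}).
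\end{itemize}
The last two statements also hold if one insists on $B'=0$.

The earlier comparisons known to us are of two kinds. In fixed dimensions, Pfender \cite{Pf} improved the LP bound with a local inequality, Musin \cite{mus23} reported experiments with the extended SDP bound in dimension four, and de Laat, Leijenhorst and de Muinck Keizer \cite{LLM} went beyond the computed three--point bounds by using four points. In high dimensions, Balla \cite{Bal} improved the LP bound for small $s$, and Zubrilina \cite{Zub} obtained an exponential improvement of the LP bound for sphere packings by relaxing its sign condition. We know of no earlier proof that the extension beats the {\em three--point} bound by an unbounded factor, and of no earlier upper bound on its gain.

Our example rests on Balla's theorem that a code with inner products at most $o(n^{-2/3})$ has at most $(2+o(1))n$ points. The LP bound does not detect this. We choose $\theta$ so that such a code must appear among the neighbors of a point, where the three--point bound does not detect it either.

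\section{Dual form of the extended SDP bound}

In this section we describe both bounds in terms of measures on $D$. Let $\lambda$ be a probability measure on $[-1,s]$, let $\rho$ be a probability measure on $D$ that is symmetric in the three coordinates, and let $N\ge2$ be real. Put
$$
\Phi_k(p):=\int p(u)^2(1-u^2)^k\,d\lambda+(N-2)\int p(u)p(v)Q_k(u,v,t)\,d\rho.
$$

\begin{defn}
Let $\lambda$ be the one--dimensional marginal of $\rho$. We call $\rho$ {\em $N$--feasible} if $\Phi_k(p)\ge0$ for all $k\ge0$ and all bounded Borel functions $p$, where for $k=0$ we consider only $p$ with $\int p\,d\lambda=0$. Its {\em distance distribution} is $\nu:=(N-1)\lambda$.
\end{defn}

The form $\Phi_k(p)$ is affine in $N$ and nonnegative at $N=2$. Hence an $N$--feasible measure is $N'$--feasible for $2\le N'\le N$.

\begin{defn}
For $-1\le t<1$ put $m(t):=A(n,\theta,\{t\})$.
\end{defn}

\begin{lem}\label{dual}
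Let $N\ge3$ and $\kappa\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $N\le\sdp(n,\theta)$, then an $N$--feasible measure exists.
\item[(b)] If an $N$--feasible measure satisfies $\int_Td\nu(t)/m(t)\le\kappa$, then $M(n,\theta,T)\ge N/\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
For any pair $(\lambda,\rho)$ as above define
$$
L(F):=F(1,1,1)+3(N-1)\int F(u,u,1)\,d\lambda+(N-1)(N-2)\int F\,d\rho.
$$
Then $L(1)=N^2$. Let $F$ be the average of $p(u)p(v)Q_k(u,v,t)$ over all permutations of the variables. For $k\ge1$ we have $Q_k(1,u,u)=0$ and $Q_k(u,u,1)=(1-u^2)^k$, so $L(F)=(N-1)\Phi_k(p)$. For $k=0$, with $\bar p:=\int p\,d\lambda$, we get
$$
L(F)=\Psi(p):=p(1)^2+2(N-1)p(1)\bar p+(N-1)\Phi_0(p).
$$
If $\lambda$ is the marginal of $\rho$, then
\begin{equation}\label{center}
\Phi_0(p)=\Phi_0(p-\bar p)+(N-1)\bar p^{\,2},
\end{equation}
and therefore $\Psi(p)=(p(1)+(N-1)\bar p)^2+(N-1)\Phi_0(p-\bar p)$. In particular, $L\ge0$ on $\mathcal P$ for an $N$--feasible measure.

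\smallskip

(a) Let $\lambda$ and $\rho$ vary independently. The pairs form a weak$^*$ compact convex set. Suppose that no pair has $L\ge0$ on $\mathcal P$. By compactness there are $F_1,\ldots,F_r\in\mathcal P$ such that the compact convex set of vectors $(L(F_i))_{i\le r}$ misses the nonnegative orthant. A separating hyperplane gives one $F\in\mathcal P$ with $L(F)<0$ for all pairs. Let $B$ and $B'$ be the maxima of $F(u,u,1)$ on $[-1,s]$ and of $F$ on $D$. Then
$$
F(1,1,1)+3(N-1)B+(N-1)(N-2)B'<0.
$$
So $F+1$, $B+1$, $B'+1$ violate \eqref{ext} with $f_0=1$ and $T=\emptyset$, a contradiction.

Take a pair with $L\ge0$ on $\mathcal P$. We have $|Q_k|\le1$ on $D$, and polynomials are dense in $L^2$ of any finite measure on $[-1,1]$. Thus $\Psi$ and $\Phi_k$, $k\ge1$, are nonnegative on bounded Borel functions.

Let $p_0=1$ on $[-1,1)$ and $p_0(1)=1-N$. Then $\Psi(p_0)=0$, so $p_0$ lies in the kernel of the bilinear form of $\Psi$. For $p(1)=0$ this says
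$$
0=\Psi(p_0,p)=(N-1)(N-2)\Bigl(\int p(u)\,d\rho-\int p\,d\lambda\Bigr).
$$
Hence $\lambda$ is the marginal of $\rho$. Taking $p(1)=\bar p=0$ in $\Psi$ gives the remaining condition $\Phi_0(p)\ge0$.

\smallskip

(b) Replace $N$ by any integer $N'$ with $3\le N'\le\lceil N/\kappa\rceil$. Since $N'-1\le(N-1)/\kappa$, it is enough to prove \eqref{ext} when $\kappa=1$.

A local code of $m(t)$ points at height $t\in T$ shows that $g(t)\le\hat h(g)/m(t)$. Insert this in \eqref{adm} and integrate. As $6(N-1)+3(N-1)(N-2)=3N(N-1)$, we obtain
$$
f_0N^2\le L(F)\le F(1,1,1)+3(N-1)B+(N-1)(N-2)B'+3N\hat h(g)\int_T\frac{d\nu}{m}.
$$
Since $\hat h(g)\ge0$, this implies \eqref{ext}.
\end{proof}

\section{Bounds for the gain with small local codes}

For $|t|<1$, a local code at height $t$ is the same as a set of unit vectors in ${\mathbb R}^{n-1}$ with inner products at most
$$
\alpha(t):=\frac{s-t^2}{1-t^2}.
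$$
Put $\omega(t):=(t^2-s)/(1-s)$. We use three constructions:
\begin{equation}\label{m}
m(t)\ge
\begin{cases}
\min\{n,\lfloor1/\omega(t)\rfloor\}&\mbox{if }t^2>s,\\
2n-2&\mbox{if }t^2\le s,
\end{cases}
\end{equation}
\begin{equation}\label{gq}
m(t)>n^{4/3}/16\quad\mbox{if }\ \alpha(t)\ge4n^{-2/3},\ n\ge8.
\end{equation}
The bounds \eqref{m} come from regular simplices and the cross polytope. For \eqref{gq} we use the codes of Cameron, Goethals and Seidel \cite{CGS}, see also \cite[Table 1]{CK}. For each prime power $r$, there are $(r+1)(r^3+1)$ unit vectors in dimension $r(r^2-r+1)$ with inner products $-1/r$ and $1/r^2$. Take for $r$ the power of 2 in $(n^{1/3}/2,n^{1/3}]$.

Let $J:=[-1,-\sqrt s)$. Pfender \cite[Theorem 4.3]{Pf} proved that for every code $Y$ of angle $\theta$, in any dimension,
\begin{equation}\label{pf}
\sum_{y\in Y:\ e\cdot y\in J}\bigl((e\cdot y)^2-s\bigr)\le1-s.
\end{equation}
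Feasible measures satisfy the same inequality, and also a local LP bound.

\begin{lem}\label{loc}
Let $\nu$ be the distance distribution of an $N$--feasible measure.
\begin{enumerate}
\item[(a)] $\int_J\omega\,d\nu\le1$.
\item[(b)] Let $I\subset(-1,s]$ be Borel. Let $\varphi=\sum\varphi_kG_k^{(n-1)}$ be a polynomial with all $\varphi_k\ge0$ and $\varphi_0>0$. If $\varphi(t^*)\le0$ whenever $(u,v,t)\in D$ and $u,v\in I$, then $\nu(I)\le\varphi(1)/\varphi_0$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{center}, $(N-1)\Phi_0(p)\ge(\int p\,d\nu)^2$ for every $p$.

(a) Let $p(u)=\sqrt{u^2-s}$ on $J$ and $p=0$ elsewhere. For $u,v\in J$ we have $uv>s$ and $(uv-s)^2-p(u)^2p(v)^2=s(u-v)^2$. Hence $p(u)p(v)+t-uv\le0$ for $t\le s$. Since $Q_1=t-uv$, the integral against $\rho$ in $\Phi_0(p^2)+\Phi_1(p)$ is nonpositive. Therefore
$$
\Bigl(\int p^2d\nu\Bigr)^2\le(N-1)\bigl(\Phi_0(p^2)+\Phi_1(p)\bigr)\le\int p^2(p^2+1-u^2)\,d\nu=(1-s)\int p^2d\nu.
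$$

(b) By monotone convergence we may assume that $I$ is bounded away from $-1$. Let $p_k(u)=(1-u^2)^{-k/2}$ on $I$ and $p_k=0$ elsewhere. Then
$$
\varphi_0\,\nu(I)^2\le(N-1)\sum_k\varphi_k\Phi_k(p_k)\le\varphi(1)\,\nu(I).
$$
\end{proof}

\begin{thm}\label{thm1}
Let $n\ge3$, $0<\theta<\pi/2$ and $\mu=A(n,\theta,T)$.
\begin{enumerate}
\item[(a)] If $\mu<n$, then $\sdp(n,\theta)\le2M(n,\theta,T)$.
\item[(b)] If $\mu<2n-2$, then $\sdp(n,\theta)\le4M(n,\theta,T)$.
\item[(c)] If $\mu\le n^{4/3}/16$ and $n\ge n_0$, then $\sdp(n,\theta)\le Cn^{1/3}M(n,\theta,T)$.
\end{enumerate}
Here $C$ and $n_0$ are absolute constants.
\end{thm}

\begin{proof}
Take an $N$--feasible measure with $N=\sdp(n,\theta)$. By Lemma \ref{dual} it is enough to bound $\int_Td\nu/m$. Note that $m\le\mu$ on $T$. If $\mu<2n-2$, then \eqref{m} gives $T\cap[-1,s]\subset J$.

(a) On $T\cap J$ we have $m<n$, so $m\ge\lfloor1/\omega\rfloor\ge1/(2\omega)$. By Lemma \ref{loc}(a) the integral is at most 2.

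(b) For $u,v\in I:=J\setminus\{-1\}$ we have $-1\le t^*\le0$ on $D$. Lemma \ref{loc}(b) with $\varphi(x)=x(x+1)$ gives $\nu(I)\le2n-2$. Now $1/m\le2\omega+1/n$ on $I$, and $1/m=\omega$ at $-1$. Thus
\begin{equation}\label{four}
\int_J\frac{d\nu}{m}\le2+\frac{2n-2}{n}<4.
\end{equation}

(c) By \eqref{gq}, $\alpha<4n^{-2/3}$ on $T\cap[-\sqrt s,s]$. Let $I$ be one of the sets $T\cap[-\sqrt s,0]$ and $T\cap(0,s]$. If $u,v\in I$, $u^2\le v^2$ and $t\le s$, then
$$
t-uv\le s-u^2=\alpha(u)(1-u^2),\qquad 1-v^2\ge1-s=(1-\alpha(u))(1-u^2).
$$
So $t^*\le\alpha(u)/\sqrt{1-\alpha(u)}\le\delta:=5n^{-2/3}$ for large $n$. Take
$$
\varphi(x)=(x-\delta)(x+\beta)^2,\qquad\beta:=\frac1{(n-1)\delta}.
$$
For large $n$ we have $\beta>2\delta$, so the coefficients of $x,x^2,x^3$ are positive. Also $\varphi_0=(\beta-\delta)/(n-1)$. Lemma \ref{loc}(b) gives $\nu(I)=O(n^{4/3})$. Since $m\ge2n-2$ on $I$, each of the two sets contributes $O(n^{1/3})$. The rest of $T$ contributes at most 4 by \eqref{four}.
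\end{proof}

The caps $T_m$, $m\le n$, proposed in \cite[Section 4]{mus19} have $\mu=m$. So their gain is at most 2 for $m<n$ and at most 4 for $m=n$.

\section{New bound for nearly orthogonal codes}

In this section and the next, $n$ is large and
$$
q:=n^{1/4},\qquad s=\cos\theta:=q^{-2}+q^{-3}.
$$
Let $K\ge4$ be a sufficiently large absolute constant, and let
\begin{equation}\label{range}
K/q\le\gamma\le q^{-1/2},\qquad c:=(1-\gamma)/q.
\end{equation}
The constants in $O(\cdot)$ do not depend on $K$ or $\gamma$, and all asymptotic relations are uniform in $\gamma$.

We begin with a quadrature rule and a polynomial of Levenshtein type \cite{Lev} for the interval $[-c,s]$; compare \cite{BDHSS}. Write $\langle p\rangle$ for the zeroth Gegenbauer coefficient of $p$. It vanishes on odd powers, and $\langle t^2\rangle=1/n$, $\langle t^4\rangle=3/(n(n+2))$. Define $b$ by
$$
\langle(t-1)(t-s)(t+b)(t+c)\rangle=0,\quad\mbox{that is,}\quad b=\frac{c-s+cs-3/(n+2)}{ncs-1+c-s}.
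$$
Then
$$
1-nsb=\frac{(ns^2-1)(1-c)+s(2n-2)/(n+2)}{ncs-1+c-s}=O(q^{-2}),
$$
so that
\begin{equation}\label{b}
b=q^{-2}-q^{-3}+O(q^{-4}).
\end{equation}
Put $X':=\{s,-b,-c\}$ and $X:=X'\cup\{1\}$.

\begin{lem}\label{quad}
There are weights $w_t>0$, $t\in X$, such that $\sum_{t\in X}w_tp(t)=\langle p\rangle$ whenever $\deg p\le4$. They satisfy
$$
w_1=2q^{-8}\bigl(\gamma+O(1/q)\bigr),\qquad w_{-c}\sim2q^{-4},\qquad w_s\sim w_{-b}\sim1/2.
$$
In particular, $N_0:=1/w_1$ satisfies $q^8/(3\gamma)\le N_0\le q^8/\gamma\le q^9$.
\end{lem}

\begin{proof}
Interpolation gives weights that are exact up to degree 3. By the choice of $b$ they are exact in degree 4. For $P(t):=(t-s)(t+b)$ we have
\begin{align*}
\langle tP\rangle&=-\frac{s-b}{n}=-2q^{-7}+O(q^{-8}),\\
\langle t^2P\rangle&=\frac3{n(n+2)}-\frac{sb}n=2q^{-8}+O(q^{-10}).
\end{align*}
Applying the rule to $t(t+c)P$ and to $t(t-1)P$ gives
$$
w_1(1+c)P(1)=2\gamma q^{-8}+O(q^{-9}),\qquad w_{-c}\,c(1+c)P(-c)\sim2q^{-7}.
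$$
Here $(1+c)P(1)=1+O(1/q)$ and $P(-c)\sim q^{-2}$. This gives $w_1$ and $w_{-c}$, and for large $K$ the bounds on $N_0$. Finally, the rule applied to $1$ and $t$ gives $w_s+w_{-b}=1+O(q^{-4})$ and $sw_s-bw_{-b}=O(q^{-5})$.
\end{proof}

\begin{lem}\label{poly}
The polynomial $f(t):=(t+c)(t+b)^2(t-s)$ is positive definite, and
$$
f(1)\sim1,\qquad f_0=f(1)/N_0,\qquad f_1\sim2q^{-5}.
$$
\end{lem}

\begin{proof}
Since $f$ vanishes on $X'$, Lemma \ref{quad} gives $f_0=w_1f(1)$. By \eqref{b},
$$
f=t^4+a_3t^3+a_2t^2-a_1t-a_0,\qquad a_3\sim q^{-1},\quad a_2\sim q^{-3},\quad a_1\sim q^{-5}.
$$
Hence $f_2,f_3,f_4>0$ and $f_1=3a_3/(n+2)-a_1\sim2q^{-5}$.
\end{proof}

\begin{thm}\label{thm2}
Fix $0<a<1$. Let $\cos\theta=n^{-1/2}+n^{-3/4}$ and
$$
T:=\left[-1,\ -n^{-1/4}+\tfrac a2\,n^{-5/12}\right].
$$
Then, as $n\to\infty$,
$$
A(n,\theta,T)\le\Bigl(\frac2{1-a^{3/2}}+o(1)\Bigr)n,\qquad M(n,\theta,T)\le\Bigl(\frac2a+o(1)\Bigr)n^{13/6}.
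$$
\end{thm}

\begin{proof}
Take $\gamma=\frac a2q^{-2/3}$. Then $T=[-1,-c]$, $s-c^2\sim an^{-2/3}$ and $N_0\sim n^{13/6}/a$.

Let $Y$ be a local code with heights $t_i=e\cdot y_i$. By \eqref{pf}, at most $1/s\le\sqrt n$ of them have $t_i^2>2s$. Project the other points to $e^\perp$ and normalize. We get unit vectors in ${\mathbb R}^{n-1}$ with inner products at most
$$
\delta:=\frac{s-c^2}{1-2s}\sim an^{-2/3}.
$$
To count them we need a form of Balla's bound \cite{Bal}, which follows from \eqref{two}. Take $\varphi(x)=(x+\sqrt\delta)(x-\delta)$ in dimension $n-1$. It is positive definite, with $\varphi_0=1/(n-1)-\delta^{3/2}>0$. It is nonpositive on $[-\sqrt\delta,\delta]$, and $\varphi(x)\le x^2-\delta$ for $x<-\sqrt\delta$. By \eqref{pf} with $\delta$ in place of $s$, its local term is at most 1. So the number of vectors is at most
$$
\frac{\varphi(1)+1}{\varphi_0}=\frac{(2+o(1))\,n}{1-a^{3/2}}.
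$$
This proves the first inequality.

The polynomial $f$ of Lemma \ref{poly} is nonpositive on $[-c,s]$. For $t\in T$,
$$
f(t)=(|t|-c)(|t|+s)(|t|-b)^2\le(t^2-c^2)t^2\le\max\{t^2-s,0\}+(s-c^2)t^2.
$$
Using \eqref{pf} twice and then the first inequality, we get
$$
\sum_if(t_i)\le1+(s-c^2)(1+s|Y|)\le1+o(1).
$$
Therefore $M(n,\theta,T)\le(f(1)+\hat h(f))/f_0\le(2+o(1))N_0$.
\end{proof}

Letting $a$ tend to 1 gives the following corollary.

\begin{cor}\label{cor1}
If $\cos\theta=n^{-1/2}+n^{-3/4}$, then $A(n,\theta)\le(2+o(1))\,n^{13/6}$ as $n\to\infty$.
\end{cor}

The best earlier bound that we know at this angle is Levenshtein's, of order $n^{9/4}$. We show next that the three--point bound has that order too.

\section{Lower bounds for the SDP method}

A spherical 4--design with three distances carries an association scheme, and its intersection numbers are determined by the distances \cite{DGS}. We use the formula for these numbers with the distances $X'$, without assuming that such a design exists.

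\begin{prop}\label{main}
There is an absolute constant $C\ge1$ with the following property. For all large $n$ and all $\gamma$ in \eqref{range}, there is a measure $\rho$ on $(X')^3$, with marginal $\lambda(u)=N_0w_u/(N_0-1)$, that is $N$--feasible for $2\le N\le N_0/C$.
\end{prop}

\begin{proof}
{\em Step 1. An orthogonal basis.} Give the functions on $X$ the inner product with weights $w_t$. By Lemma \ref{quad}, the functions $1$, $G_1(t)=t$ and $G_2(t)=(nt^2-1)/(n-1)$ are orthogonal. Their squared norms are $1$, $1/n$ and $1/d$, where $d:=(n+2)(n-1)/2$. Put
$$
R:=1+nG_1+dG_2,\qquad\ell:=N_0-R(1),\qquad H:=\frac{N_0\mathbf 1_{\{1\}}-R}{\ell}.
$$
Since $R(1)=O(q^8)$, we have $\ell\sim N_0$. If $\deg p\le2$, then both $N_0\mathbf 1_{\{1\}}$ and $R$ have inner product $p(1)$ with $p$. So $H$ is orthogonal to $1,G_1,G_2$. Also $H(1)=1$, and hence $H$ has squared norm $1/\ell$. On $X^3$ define
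$$
W(u,v,t):=1+nuvt+d\,G_2(u)G_2(v)G_2(t)+\ell\,H(u)H(v)H(t).
$$
Orthogonality and completeness of the basis give
\begin{equation}\label{prod}
\sum_{t\in X}w_tW(u,v,t)\psi(t)=\psi(u)\psi(v)\quad\mbox{for }\psi=1,G_1,G_2,H,
\end{equation}
\begin{equation}\label{delta}
W(u,v,1)=\delta_{uv}/w_u.
\end{equation}

\smallskip

{\em Step 2. The measure.} For $u\in\{s,-b\}$ we have $nu^2-1=O(1/q)$. Hence
$$
G_2(u)=O(q^{-5}),\qquad R(u)=O(q^3),\qquad H(u)=O(\gamma q^{-5}).
$$
At the third point,
\begin{equation}\label{atc}
G_2(-c)\sim q^{-2},\qquad R(-c)\sim\frac{q^6}2,\qquad H(-c)\sim-\frac{q^6}{2N_0}=O(\gamma q^{-2}).
\end{equation}
Let $u,v,t\in X'$, and let $j$ of them be equal to $-c$. The last three terms of $W$ are $O(q^{j-2})$, $O(q^{3j-7})$ and $O(\gamma^2q^{3j-7})$. Consequently,
\begin{equation}\label{W}
\begin{aligned}
W(u,v,t)&=1+O(1/q)\qquad\mbox{if }j\le1,\\
W(-c,-c,s)&=1+nc^2s+O(1/q)\sim2,\\
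W(-c,-c,-b)&=1-nc^2b+O(1/q)=2\gamma-\gamma^2+O(1/q),\\
W(-c,-c,-c)&\sim q^2/2.
\end{aligned}
\end{equation}
All these values are positive, the third because $\gamma\ge K/q$ and $K$ is large. The points of $X'$ tend to 0 and do not exceed $s$, so $(X')^3\subset D$. Define
$$
\rho(u,v,t):=\frac{N_0^2}{(N_0-1)(N_0-2)}\,w_uw_vw_tW(u,v,t),\qquad u,v,t\in X'.
$$
By \eqref{prod} and \eqref{delta}, $\sum_{v,t\in X'}w_vw_tW(u,v,t)=1-2/N_0$. Thus $\rho$ is a symmetric probability measure with the stated marginal.

\smallskip

{\em Step 3. Degrees $k\le3$.} We prove $\Phi_k\ge0$ for $N=N_0$, which implies it for smaller $N$. By \eqref{delta}, for $N=N_0$,
$$
\Phi_k(p)=\frac{N_0^2}{N_0-1}\sum_{u,v\in X'}w_uw_v\,p(u)p(v)Z_k(u,v),
$$
where
$$
Z_k(u,v):=\sum_{t\in X}w_tW(u,v,t)Q_k(u,v,t).
$$
We have $Z_0=1$. The addition formula for Gegenbauer polynomials has the form
$$
G_k(t)=G_k(u)G_k(v)+\sum_{j=1}^kp_{kj}(u)p_{kj}(v)Q_j(u,v,t),
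$$
where the $p_{kj}$ are real polynomials and $p_{kk}$ is a nonzero constant. Together with \eqref{prod} it gives $Z_1=0$ and then $Z_2=0$.

By Lemma \ref{quad}, $G_3$ is orthogonal on $X$ to $1$ and $G_1$. As $G_3(1)=1$, we have $G_3=\kappa G_2+(1-\kappa)H$ on $X$ for some real $\kappa$. Now $G_3(t)=((n+2)t^3-3t)/(n-1)$, so $G_3(-c)\sim-q^{-3}$. By \eqref{atc} and Lemma \ref{quad},
$$
H(-c)\le-\gamma q^{-2}/3\le-Kq^{-3}/3.
$$
Therefore $H(-c)<G_3(-c)<G_2(-c)$, and so $0<\kappa<1$. The addition formula and \eqref{prod} now give
\begin{align*}
p_{33}^2\,Z_3(u,v)&=\kappa G_2(u)G_2(v)+(1-\kappa)H(u)H(v)-G_3(u)G_3(v)\\
&=\kappa(1-\kappa)\bigl(G_2(u)-H(u)\bigr)\bigl(G_2(v)-H(v)\bigr).
\end{align*}
Hence $Z_0,\ldots,Z_3$ are positive semidefinite.

\smallskip

{\em Step 4. Degrees $k\ge4$.} Put $x_u:=\sqrt{w_u}\,p(u)(1-u^2)^{k/2}$. Then
\begin{equation}\label{form}
\frac{N_0-1}{N_0}\,\Phi_k(p)=\sum_{u\in X'}x_u^2+\frac{N-2}{N_0-2}\sum_{u,v\in X'}E_k(u,v)\,x_ux_v,
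\end{equation}
where
$$
E_k(u,v):=N_0\sqrt{w_uw_v}\;\Sigma,\qquad\Sigma:=\sum_{t\in X'}w_tW(u,v,t)\,G_k^{(n-1)}(t^*).
$$
We claim that $E_k(u,v)=O(1)$ uniformly in $k\ge4$. Given this, take $C\ge1$ that bounds the norms of all the $3\times3$ matrices $E_k$. For $2\le N\le N_0/C$ we have $(N-2)/(N_0-2)\le1/C$. So \eqref{form} is nonnegative, and the proposition follows.

To prove the claim we use Laplace's formula
$$
G_k^{(n-1)}(x)={\mathbb E}\bigl(x+i\xi\sqrt{1-x^2}\bigr)^k,
$$
where $\xi$ is a coordinate of a uniform point of ${\mathbb S}^{n-3}$. The number in parentheses has modulus at most $\min\{1,|x|+|\xi|\}$. Hence for $j\in\{4,5\}$ and all $k\ge j$,
$$
|G_k^{(n-1)}(x)|\le{\mathbb E}(|x|+|\xi|)^j=O(|x|^j+q^{-2j}).
$$
Since $|uv|\le q^{-2}$, it follows that for $k\ge j$
$$
G_k^{(n-1)}(t^*)=
\begin{cases}
O(q^{-2j})&\mbox{if }t\in\{s,-b\},\\
O(q^{-j})&\mbox{if }t=-c.
\end{cases}
$$
Combining this with Lemma \ref{quad} and \eqref{W}, we get the following bounds.
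$$
\begin{array}{l|c|c}
&N_0\sqrt{w_uw_v}&\Sigma\\ \hline
u=v=-c,\ k\ge4&O(q^5)&O(q^{-6})\\
\mbox{exactly one of $u,v$ is $-c$},\ k\ge4&O(q^7)&O(q^{-8})\\
u,v\in\{s,-b\},\ k\ge5&O(q^9)&O(q^{-9})
\end{array}
$$

In the remaining case, $k=4$ and $u,v\in\{s,-b\}$, we need cancellation. Here $W(u,v,t)=1+O(1/q)$ and $t^*=t(1+O(q^{-2}))$ for all $t\in X'$. Recall that
$$
G_4(t)=\frac{(n+2)(n+4)t^4-6(n+2)t^2+3}{n^2-1}.
$$
Each of its three terms, multiplied by $w_t$, is $O(q^{-8})$ on $X'$. Replacing $n$ by $n-1$ and $t$ by $t^*$ changes each term by a factor $1+O(q^{-2})$. Since the quadrature rule is exact for $G_4$,
$$
\Sigma=\sum_{t\in X'}w_tG_4(t)+O(q^{-9})=-\frac1{N_0}+O(q^{-9}).
$$
As $N_0\le q^9$, this gives $E_4(u,v)=O(1)$ and proves the claim.
\end{proof}

\begin{thm}\label{thm3}
Let $\cos\theta=n^{-1/2}+n^{-3/4}$. There is an absolute constant $c_0>0$ such that for all large $n$ the following hold.
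\begin{enumerate}
\item[(a)] $c_0\,n^{9/4}\le\sdp(n,\theta)\le(1/2+o(1))\,n^{9/4}$.
\item[(b)] If $A(n,\theta,T)\le n^{4/3}/16$, or if $T\subset[-1,-\cos\theta]$, then $M(n,\theta,T)\ge c_0\,n^{13/6}$.
\end{enumerate}
\end{thm}

\begin{proof}
We apply Proposition \ref{main} with $N=\lfloor N_0/C\rfloor$, and then Lemma \ref{dual}(b) with $\kappa=1$.

(a) For the lower bound take $\gamma=K/q$ and $T=\emptyset$. Then $N_0\ge q^9/(3K)$.

For the upper bound take $(t+c)f(t)$, with $f$ from Lemma \ref{poly}. This polynomial is positive definite and nonpositive on $[-1,s]$. Its value at 1 tends to 1, and its zeroth coefficient is $cf_0+f_1/n\ge(2+o(1))q^{-9}$.

(b) Take $\gamma=3q^{-2/3}$. Then $N_0\sim n^{13/6}/6$, and
$$
\alpha(-c)\sim6n^{-2/3},\qquad\alpha(s)\sim\alpha(-b)\sim n^{-1/2}.
$$
By \eqref{gq}, $m>n^{4/3}/16$ on $X'$. So under the first assumption $T$ misses $X'$, and $\nu(T)=0$. Under the second assumption $T\cap X'\subset\{-c\}$, because $b<s$. Moreover,
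$$
\nu(\{-c\})\le N_0w_{-c}=O(n^{7/6}),
$$
which is less than $m(-c)$ for large $n$. In both cases $\int_Td\nu/m\le1$.
\end{proof}

Theorem \ref{thm2} with small $a$, together with Theorem \ref{thm3}, shows that the threshold $2n-2$ in Theorem \ref{thm1} is asymptotically sharp.

\begin{cor}\label{cor2}
Fix $\varepsilon>0$ and let $\cos\theta=n^{-1/2}+n^{-3/4}$. For all large $n$ there is a cap $T=[-1,-c]$ such that
$$
A(n,\theta,T)\le(2+\varepsilon)n\qquad\mbox{and}\qquad\frac{\sdp(n,\theta)}{M(n,\theta,T)}=\Theta_\varepsilon(n^{1/12}).
$$
\end{cor}

\section{Concluding Remarks}

We end with one further consequence of the construction and two open questions.

\subsection{Distance graphs}

In \cite[Section 4]{mus19} the term $N\hat h$ is replaced by finer estimates that depend on the graph of pairs with inner product in $T$. Take the angle of Theorem \ref{thm3} and suppose $A(n,\theta,T)\le n^{4/3}/16$. The measure used in part (b) puts no mass on $T$. So \eqref{ext} holds for $3\le N\le c_0n^{13/6}$ even with its last term deleted. Hence no estimate that is nonnegative for the graph without edges can lower the exponent $13/6$.

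\subsection{Towards the largest gain}

Fix $\varepsilon>0$ and maximize the gain over all $\theta<\pi/2$ and all $T$ with $A(n,\theta,T)\le(2+\varepsilon)n$. By Theorem \ref{thm1} and Corollary \ref{cor2}, the order of this maximum lies between $n^{1/12}$ and $n^{1/3}$. We do not know the exponent, or whether the constants 2 and 4 in Theorem \ref{thm1} can be lowered. Our example is asymptotic and gives no new bounds in small dimensions.

\subsection{Codes near the Kerdock angle}

For $n=4^k$ the Kerdock spherical codes have $n^2+2n$ points and maximal inner product $n^{-1/2}$ (see \cite{CLL}). In these dimensions, at our angle,
$$
n^2+2n\le A(n,\theta)\le(2+o(1))\,n^{13/6}.
$$
The true order remains open. By Theorem \ref{thm3}, lowering the exponent by means of \eqref{ext} would require local codes of more than $n^{4/3}/16$ points.

\end{document}
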